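# Tight complexity of an inexact linearized ADMM with constant parameters and a constrained second block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact linearized ADMM of El Bourkhissi and Necoara for minimizing $f(x)+g(x)+h(y)$ subject to $F(x)+Gy=0$ and $y\in\mathcal Y$. They state that, with bounded iterates and a large fixed penalty $\rho$, it reaches an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2})$ iterations. We show that this can fail when $y$ is constrained, and we find the correct worst-case order for constant parameters. We assume that the multipliers and the problem constants are bounded independently of $\rho$, that $\mathcal Y$ has bounded curvature, and that $g$ is Lipschitz with nonconvexity of Hölder order $\nu\in[0,1]$, where $\nu=1$ covers weakly convex functions. With proximal weights of order $\rho$, the worst-case squared KKT residual of the best of $K$ iterates has order $\min\{1,\rho^{-\nu}+\rho/K\}$. Under the best constant tuning, with $\rho\ge1$ and the proximal weight of $y$ at most $\rho$, the complexity is $\Theta(\epsilon^{-2-2/\nu})$ for $\nu>0$ and infinite for $\nu=0$. The term $\rho^{-\nu}$ is attained for all $\rho$ on a single problem with $x,y\in\mathbb R^5$, from starting points that depend on the parameters. On our hard instances, omitting the multiplier update gives $\mathcal O(\epsilon^{-3})$ for every $\nu$.

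## 1 Introduction

Composite models with constraints on the output of a nonlinear map, such as optimal control problems with state constraints, lead to the two-block problem

$$\min_{x\in\mathbb R^n,\ y\in\mathcal Y}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\quad F(x)+Gy=0.\tag{1}$$

Here $f$, $h$ and $F:\mathbb R^n\to\mathbb R^m$ are smooth, $g$ is proper and lower semicontinuous, $G\in\mathbb R^{m\times p}$, and $\mathcal Y\subseteq\mathbb R^p$ is closed.

El Bourkhissi and Necoara [1] proposed an inexact linearized ADMM (iL-ADMM) for (1), with a fixed penalty and the classical multiplier update. Their setting allows a nonconvex $g$ together with a manifold $\mathcal Y$, for example a subspace or a sphere. Assuming bounded iterates, they state that all limit points are KKT points and that $\mathcal O(\epsilon^{-2})$ iterations give an $\epsilon$-KKT point [1, Theorems 1 and 2]. In this paper we ask what the best possible guarantee is when the second block is constrained and the multipliers are bounded.

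*Related work.* When the last block is smooth and unconstrained, its optimality condition bounds the dual steps by the primal steps. This is the basis of the analyses in [2, 3]. Without such a block, most complexity results modify the dual update. Hallak and Teboulle [4] eventually switch to alternating minimization. For linear constraints, $\mathcal O(\epsilon^{-3})$ bounds are obtained by damping the dual update [5], by skipping some dual updates [6], or by increasing the penalty [7].

It is known that unmodified ADMM can fail to converge on nonconvex problems [3, 8, 9]. The closest work is by Lin, Yang, Chen and Ma [9]. For linear coupling and weakly convex Lipschitz terms, they prove an $\mathcal O(\epsilon^{-2})$ bound at a large fixed penalty under a subtransversality condition on the subdifferential graphs. They also show that convergence can fail when this condition is weakened. Li, Deng, Hu and Cui [10] prove tight bounds for a different family, namely linearized augmented Lagrangian methods with moving regularization centers and a convex nonsmooth term. They obtain $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$ in two regimes whose effective penalty is $\mathcal O(\epsilon^{-1})$. To our knowledge, the worst-case residual of unmodified ADMM as a function of its penalty has not been determined.

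*Contributions.* Let $\beta$ and $\theta$ be the proximal weights of $x$ and $y$. We keep $\rho,\beta,\theta$ constant along a run.

**(i)** For $G=-I$ and every nonempty closed set $\mathcal Y\ne\mathbb R^p$, no penalty makes all bounded runs asymptotically feasible (Proposition 1). Hence Theorems 1 and 2 of [1] do not hold as stated.

**(ii)** For each $\nu\in[0,1]$ we give one problem with the following property. For all $\rho\ge1$, $\beta\ge0$ and $0\le\theta\le\rho$, there is a trajectory, bounded uniformly in these parameters, whose squared residual stays above $c(\rho+\beta)^{-\nu}$ (Theorem 1). For $\nu=1$, the problem is locally, and up to scaling,

$$\min\ |v-su|-\tfrac12|u|^2-4s^4\quad\text{s.t.}\quad v=0,\qquad (u,v,s)\in\mathbb C\times\mathbb C\times\mathbb R.$$

**(iii)** Under Assumption 1 below, and with proximal weights of order $\rho$, the mean squared residual is $\mathcal O(\rho^{-\nu}+\rho/K)$ (Theorem 2). This allows nonlinear $F$ and inexact steps, and needs no error bound or constraint qualification. Together with the lower bounds, it gives the complexity $\Theta(\epsilon^{-2-2/\nu})$ for $\nu>0$ (Theorem 3).

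Compared with [9], we quantify the failure without subtransversality by matching bounds, and we go beyond weak convexity and linear coupling. Compared with [10], our lower bound allows arbitrarily large penalties. As in [10], it combines a slow instance with a bounded instance on which the residual does not decay.

Section 2 gives the assumptions and Section 3 recalls the algorithm. Section 4 contains the lower and upper bounds.

## 2 Preliminaries

We write $\partial g$ and $N_{\mathcal Y}$ for the limiting subdifferential and normal cone [11], and $\Delta x_k=x_k-x_{k-1}$ for any sequence. We identify $\mathbb C$ with $\mathbb R^2$. Set

$$l_F(x;\bar x)=F(\bar x)+\nabla F(\bar x)(x-\bar x),$$

$$\psi_\rho(x,y,\lambda)=f(x)+\langle\lambda,F(x)+Gy\rangle+\tfrac\rho2\|F(x)+Gy\|^2,\qquad \mathcal L_\rho=g+h+\psi_\rho.$$

**Definition 1** [KKT residual]. For $(x,y)\in\operatorname{dom}g\times\mathcal Y$, let $R(x,y)$ be the infimum over $\lambda\in\mathbb R^m$ of

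$$\max\Big\{\operatorname{dist}\big(-\nabla f(x)-\nabla F(x)^T\lambda,\partial g(x)\big),\ \operatorname{dist}\big(-\nabla h(y)-G^T\lambda,N_{\mathcal Y}(y)\big),\ \|F(x)+Gy\|\Big\}.$$

This is the criterion of [1]. Our lower bounds thus hold for every choice of multiplier, while our upper bound uses the multiplier of the algorithm.

**Assumption 1.** For given $M\ge1$ and $\nu\in[0,1]$, the iterates $x_k$ lie in a compact convex set $\mathcal S_x\subseteq\operatorname{dom}g$, the iterates $y_k$ lie in a compact set $\mathcal S_y\subseteq\mathcal Y$, and:

1. $\|\lambda_k\|\le M$ for all $k$, $\|G\|\le M$, and $|f+g+h|\le M$ on $\mathcal S_x\times\mathcal S_y$.
2. The maps $\nabla f,\nabla F$ on $\mathcal S_x$ and $\nabla h$ on $\operatorname{conv}\mathcal S_y$ are bounded by $M$ and $M$-Lipschitz. The function $g$ is $M$-Lipschitz on $\mathcal S_x$.
3. $\langle w,y'-y\rangle\le M\|w\|\|y'-y\|^2$ for all $y,y'\in\mathcal S_y$ and $w\in N_{\mathcal Y}(y)$.
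4. For all $x,x'\in\mathcal S_x$, $\xi\in\partial g(x)$ and $\xi'\in\partial g(x')$,
$$\langle\xi-\xi',x-x'\rangle\ge-M\big(\|x-x'\|^{1+\nu}+\|x-x'\|^2\big).$$

Item 3 holds for convex sets. By Taylor's formula, it also holds for the sets in [1, Lemma 2], which are zero sets of maps with a Lipschitz Jacobian of full row rank. Item 4 holds when $g$ is a convex function plus a function with a $\nu$-Hölder gradient. With $\nu=0$, it holds for every locally Lipschitz $g$. The dimensions and the diameters of $\mathcal S_x,\mathcal S_y$ are unrestricted.

## 3 The inexact linearized ADMM algorithm

We recall the method of [1] with constant parameters. Let

$$\Phi_k(x)=\langle\nabla f(x_k),x\rangle+g(x)+\langle\lambda_k,l_F(x;x_k)\rangle+\tfrac\rho2\|l_F(x;x_k)+Gy_k\|^2+\tfrac\beta2\|x-x_k\|^2.$$

> **Algorithm 1 (iL-ADMM).** Choose $(x_0,y_0,\lambda_0)$, parameters $\rho,\beta,\theta>0$ and a tolerance $\alpha\ge0$. For $k\ge0$:
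>
> 1. Find $x_{k+1}$ with $\Phi_k(x_{k+1})\le\Phi_k(x_k)$ and $\operatorname{dist}(0,\partial\Phi_k(x_{k+1}))\le\alpha\|\Delta x_{k+1}\|$.
> 2. Let $y_{k+1}$ minimize $\langle\nabla h(y_k)+G^T\lambda_k,y\rangle+\frac\rho2\|F(x_{k+1})+Gy\|^2+\frac\theta2\|y-y_k\|^2$ over $\mathcal Y$.
> 3. Set $\lambda_{k+1}=\lambda_k+\rho(F(x_{k+1})+Gy_{k+1})$.

A *run* is a sequence $z_k=(x_k,y_k,\lambda_k)$ generated in this way that passes the two acceptance tests of [1]:

$$\begin{aligned}\psi_\rho(x_{k+1},y_k,\lambda_k)-\psi_\rho(z_k)-\langle\nabla_x\psi_\rho(z_k),\Delta x_{k+1}\rangle&\le\tfrac\beta4\|\Delta x_{k+1}\|^2,\\ h(y_{k+1})-h(y_k)-\langle\nabla h(y_k),\Delta y_{k+1}\rangle&\le\tfrac\theta4\|\Delta y_{k+1}\|^2.\end{aligned}\tag{2}$$

We call a sequence generated by Steps 1–3 *exact* if each $x_{k+1}$ minimizes $\Phi_k$ globally.

**Remark 1.** Under Assumption 1 and for $k\ge1$, the first left-hand side in (2) is at most $\frac12(M+3M^2+\rho M^2)\|\Delta x_{k+1}\|^2$. Both tests therefore hold automatically for $k\ge1$ when

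$$\rho\ge2M,\qquad\beta=10M^2\rho,\qquad\theta=\rho.\tag{3}$$

**Remark 2.** In all our examples $f$ is linear, $h=0$ and $F$ is an affine isometry. For a nonzero $x$-step, (2) then says exactly that $\beta\ge2\rho$, whatever the iterate. So $\beta\ge2\rho$ is necessary for a constant choice that is valid on the whole class. Our examples also have $G=-I$, in which case the penalty condition in [1, Lemma 6] implies $\theta\le\rho$.

## 4 Convergence analysis for iL-ADMM

We first show that bounded runs need not become feasible. We then prove two lower bounds and a matching upper bound, and finally optimize the penalty.

### 4.1 Failure of asymptotic convergence

**Proposition 1** [Every proper constraint set admits a counterexample]. *Let $\mathcal Y\subsetneq\mathbb R^p$ be nonempty and closed, $G=-I$, $\rho,\theta>0$ and $\beta\ge2\rho$. There is a feasible problem (1) with finite optimal value, affine $f$ and $F$, $h=0$ and continuous semialgebraic $g$, that has a bounded exact run with $\inf_{k\ge1}\|F(x_k)-y_k\|>0$.*

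*Proof.* Take a point outside $\mathcal Y$ and write it as $y^*+Dd$, where $y^*$ is a nearest point of $\mathcal Y$, $D>0$ and $\|d\|=1$. For $0<t<D$, the unique projection of $y^*+td$ onto $\mathcal Y$ is $y^*$. Put $\ell=\rho D/2$ and, for $x\in\mathbb R$ and some $c>0$,

$$F(x)=y^*+xd,\qquad f(x)=-\ell x,\qquad g(x)=-c|x|+\max\{|x|-1,0\}^2.$$

Starting from $x_0=\gamma_0=0$, define

$$x_{k+1}=\frac{\beta x_k-\gamma_k+c\operatorname{sign}(\beta x_k-\gamma_k)}{\rho+\beta},\qquad\gamma_{k+1}=\gamma_k+\rho x_{k+1},$$

with $\operatorname{sign}0=1$. Then $|x_{k+1}|\ge c/(\rho+\beta)$, and $x_{k+1}$ minimizes $-c|x|+\gamma_kx+\frac\rho2x^2+\frac\beta2(x-x_k)^2$.

The linear part of this recursion has determinant $\beta/(\rho+\beta)$ and trace twice that number. Its eigenvalues therefore have modulus $\sqrt{\beta/(\rho+\beta)}<1$, and $(x_k,\gamma_k)$ is bounded by a multiple of $c$. Choose $c$ so small that $|x_k|\le1$ and $|\gamma_k|<\ell$ for all $k$.

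Set $y_k=y^*$ and $\lambda_k=(\ell+\gamma_k)d$. Steps 1 and 3 hold by construction. Step 2 projects $y^*+\frac{\ell+\gamma_{k+1}}{\rho+\theta}d$ onto $\mathcal Y$ and so returns $y^*$. Finally, $\|F(x_k)-y_k\|=|x_k|$. ∎

For a proper subspace $\mathcal Y$ and large $\rho$, this example meets all the hypotheses of [1, Theorems 1 and 2]. The gap is in [1, Lemma 5], which bounds the difference of two particular normal vectors by the Hausdorff distance between truncated normal cones. For a subspace that distance is zero, although the normal vectors can differ. This objection does not apply to $\mathcal Y=\mathbb R^p$.

### 4.2 Lower bounds

Both hard instances have the form

$$\min\ g(x)\quad\text{s.t.}\quad x-y=0,\quad y\in\mathcal Y,\tag{4}$$

where $\mathcal Y$ is a subspace with orthogonal projector $P$. Steps 2 and 3 together are equivalent to

$$y_k\in\mathcal Y,\qquad P\lambda_k=\theta\Delta y_k,\qquad\Delta\lambda_k=\rho(x_k-y_k).\tag{5}$$

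If (5) holds and $\xi_k:=-\lambda_k-\rho\Delta y_k-\beta\Delta x_k$, then

$$\Phi_{k-1}(x_k+d)-\Phi_{k-1}(x_k)=g(x_k+d)-g(x_k)-\langle\xi_k,d\rangle+\tfrac{\rho+\beta}2\|d\|^2.\tag{6}$$

Since $\operatorname{dist}(\lambda,\mathcal Y^\perp)=\|P\lambda\|$, the triangle inequality gives

$$R(x,y)\ge\tfrac12\inf_{\xi\in\partial g(x)}\|P\xi\|.\tag{7}$$

**Lemma 1** [Geometric sequences]. *Let $\zeta\in\mathbb C\setminus\{0,1\}$, $\delta=1-1/\zeta$ and $\vartheta=\theta/\rho$, with $1+\vartheta\delta^2\ne0$. Define*

$$Z_T=\beta\delta+\frac{(\rho+\theta)\delta}{1+\vartheta\delta^2},\qquad Z_N=\beta\delta+\frac\rho\delta.$$

*Consider one coordinate (real if $\zeta$ is real, complex otherwise) in which $x_k=\zeta^kx_0$.*

1. *If the coordinate belongs to $\mathcal Y$, then $y_k=x_k/(1+\vartheta\delta^2)$ and $\lambda_k=\theta\delta y_k$ solve (5), with $\xi_k=-Z_Tx_k$.*
2. *If it belongs to $\mathcal Y^\perp$, then $y_k=0$ and $\lambda_k=\rho x_k/\delta$ solve (5), with $\xi_k=-Z_Nx_k$.*

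*Proof.* On these sequences $\Delta$ acts as multiplication by $\delta$. Substitute this into (5) and the definition of $\xi_k$. ∎

A real ratio $\zeta$ shows that large parameters slow the method down.

**Lemma 2** [Slow progress]. *Let $\rho>0$, $\beta,\theta\ge0$ and $K\ge1$. There is a convex problem (4) with $\mathcal Y=\mathbb R$ and an exact sequence that satisfies Assumption 1 with $M=1$ and any $\nu$, such that*

$$R(x_k,y_k)^2\ge\tfrac1{32}\min\{1,(\rho+\beta)/K\}\qquad(0\le k\le K).$$

*Proof.* Take $\zeta=1-\frac1{2K}$, so that $\delta=-\frac1{2K-1}$. Since $\delta^2\le1$, we have $Q:=-Z_T\ge\frac{\rho+\beta}{2K}$. Let $g(x)=Qx^2/2$ and $x_0=\min\{Q^{-1},Q^{-1/2}\}$. The sequence in Lemma 1(1) has $\xi_k=g'(x_k)$, so it is exact by (6).

On $[0,x_0]$ both $|g|$ and $|g'|$ are at most $1$, and $|\lambda_k|\le Qx_k\le1$. Finally, $\zeta^K\ge\frac12$, so (7) gives $R(x_k,y_k)\ge\frac14\min\{1,\sqrt Q\}$. ∎

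We next use $|\zeta|=1$ to show that large parameters are necessary. Let $x=(u,v,s)\in\mathbb C\times\mathbb C\times\mathbb R$, $\mathcal Y=\{v=0\}$, and

$$\varphi(u,v,s)=|v-su|-\frac{\eta}{1+\nu}|u|^{1+\nu}+\chi(s).$$

For $\nu>0$, take $\eta=1$, $q=2+2/\nu$ and $\chi(s)=-|2s|^q/q$. For $\nu=0$, take $\chi(s)=|s-\sqrt\eta/2|$, where $\eta\in(0,1]$ is an absolute constant fixed below. The function $\varphi$ is locally Lipschitz, and it is semialgebraic when $\nu$ is rational.

The construction is motivated by the spiralling of the Douglas–Rachford iteration between two subspaces [12]. For fixed $s$, the kink $\{v=su\}$ makes an angle of about $s$ with $\mathcal Y$, which gives a contraction of order $s^2$ per step. At amplitude $|u|\approx1/\rho$, the concave term gives an expansion of order $\rho^{-\nu}$. The term $\chi$ holds $s$ at the scale where these effects balance.

**Theorem 1** [A persistent residual at every penalty]. *For each $\nu\in[0,1]$ there are $\rho_0,M_\nu\ge1$ and $c>0$ with the following property. Consider (4) with $\mathcal Y=\{v=0\}$ and $g=\rho_0^{-1}\max\{\varphi,-1\}$. For all $\rho\ge1$, $\beta\ge0$ and $0\le\theta\le\rho$, there is an exact sequence that satisfies Assumption 1 with $(M_\nu,\nu)$ and*

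$$R(x_k,y_k)^2\ge c(\rho+\beta)^{-\nu}\qquad\text{for all }k\ge0.$$

*All its subproblems have unique global minimizers, and it is a run if $\beta\ge2\rho$.*

*Proof.* Multiplying $g,\rho,\beta,\theta$ and the multipliers by a common factor leaves the primal iterates unchanged. It therefore suffices to treat $g=\max\{\varphi,-1\}$ and $\rho\ge\rho_0$, and to bound the right-hand side of (7) from below. Put

$$\mu=\rho+\beta+\theta,\qquad a_0=(\rho\mu)^{-1/2},\qquad b=\sqrt{\eta a_0^\nu}.$$

Then $1/\mu\le a_0\le1/\rho$ and $\mu\le2(\rho+\beta)$.

We write $A\sim B$ if $A/B\to1$ as $b\to0$, for fixed $\nu$ and uniformly in all other parameters. The argument needs $b$ to be below a threshold that depends only on $\nu$. We ensure this by taking $\rho_0$ large if $\nu>0$, and $\eta$ small if $\nu=0$.

*Step 1: a family of rotations.* For $\tau\in[b/4,2b/3]$, let

$$t=\tau\sqrt{\rho/\mu},\qquad\delta=\tfrac{t^2}2+it\sqrt{1-t^2/4},\qquad\zeta=(1-\delta)^{-1}.$$

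Then $|\delta|=t$, $|\zeta|=1$, and

$$Z_N=\beta\delta+\frac{\rho\bar\delta}{t^2},\qquad Z_T=\beta\delta+(\rho+\theta)\frac{\delta+\vartheta t^2\bar\delta}{|1+\vartheta\delta^2|^2}.$$

Since $t\le b$, $\beta t^2/\rho\le b^2$ and $\vartheta\le1$, we obtain

$$\operatorname{Re}Z_N\sim\frac\rho2,\qquad\operatorname{Im}Z_N\sim-\frac\rho t,\qquad\operatorname{Re}Z_T\sim\frac{\mu t^2}2,\qquad\operatorname{Im}Z_T\sim\mu t.$$

In particular $\operatorname{Im}(1/Z_N)\sim t/\rho$. Define the following continuous functions of $\tau$:

$$a=\sqrt{\frac{\operatorname{Im}(1/Z_N)}{\operatorname{Im}Z_T}},\quad L=\eta a^{\nu-1},\quad s=a|Z_T-L|,\quad u_0=\frac s{Z_T-L},\quad v_0=-\frac1{Z_N}.$$

Then $|u_0|=a$, and

$$a\sim a_0,\qquad aL\sim b^2,\qquad s\sim a|Z_T|\sim\tau,\qquad\operatorname{Re}(1/Z_N)\sim a^2\operatorname{Re}Z_T\sim\frac{\tau^2}{2\mu}.\tag{8}$$

The estimate for $s$ uses $aL=o(\tau)$.

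We have $su_0=a^2(\overline{Z_T}-L)$. By the choice of $a$, the number $v_0-su_0$ is real, and

$$v_0-su_0=a^2L-\operatorname{Re}(1/Z_N)-a^2\operatorname{Re}Z_T>0.\tag{9}$$

Positivity follows from (8), because $a^2L\sim b^2a_0$ and $\tau^2/\mu\le\frac49b^2a_0$.

*Step 2: equilibrium in $s$.* We choose $\tau$ so that

$$\operatorname{Re}u_0\in\partial\chi(s).\tag{10}$$

If $\nu=0$, then $s\sim\tau$ and the intermediate value theorem give a $\tau$ with $s=b/2=\sqrt\eta/2$. There $\partial\chi(s)=[-1,1]$, so (10) holds for large $\rho_0$.

If $\nu>0$, then (10) reads $(2s)^q=a^2(L-\operatorname{Re}Z_T)$. Divide both sides by $b^q=b^2a_0$. By (8), the right-hand side then lies in $[\frac12,2]$, and the left-hand side is $\sim(2\tau/b)^q$. This last quantity is at most $1/16$ at $\tau=b/4$ and exceeds $3$ at $\tau=2b/3$. Hence a solution $\tau$ exists.

*Step 3: the sequence.* Let $x_k=(\zeta^ku_0,\zeta^kv_0,s)$. Define the $u$- and $v$-components of $y_k$ and $\lambda_k$ by Lemma 1. Let the last components of $y_k$ and $\lambda_k$ be $s$ and $0$. Then (5) holds, and

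$$\xi_k=(-Z_T\zeta^ku_0,\ \zeta^k,\ 0)=(-s\zeta^k-L\zeta^ku_0,\ \zeta^k,\ 0).$$

The $v$-component of $\lambda_k$ has modulus $\rho/(t|Z_N|)\sim1$, and its $u$-component is $\mathcal O(\mu ta)=\mathcal O(b)$. For small $b$ and large $\rho_0$, we thus have

$$\|\lambda_k\|\le2,\qquad\|\xi_k\|\le2,\qquad\|x_k\|\le\tfrac14,\qquad\|y_k\|\le\tfrac14.$$

Near the closed ball of radius $\frac14$, we have $\varphi>-1$ and so $g=\varphi$.

*Step 4: global minimality.* Let $x'=(u',v',s')=x_k+d$ with $\|d\|\le1$. The three terms of $\varphi$ satisfy

$$\begin{aligned}|v'-s'u'|&\ge\operatorname{Re}\big(\zeta^{-k}(v'-s'u')\big),\\ -\tfrac\eta{1+\nu}|u'|^{1+\nu}&\ge-\tfrac\eta{1+\nu}a^{1+\nu}-\tfrac L2(|u'|^2-a^2),\\ \chi(s')&\ge\chi(s)+(\operatorname{Re}u_0)(s'-s)-C'_\nu(s'-s)^2.\end{aligned}$$

The second inequality uses the concavity of $r\mapsto r^{(1+\nu)/2}$. The third uses (10) and the fact that $\chi$ is convex or $C^2$.

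All three are equalities at $x_k$, the first by (9). The right-hand sides add up to a quadratic polynomial whose gradient at $x_k$ is $\xi_k$. Hence, for a constant $C_\nu$,

$$g(x_k+d)\ge g(x_k)+\langle\xi_k,d\rangle-\tfrac{L+C_\nu}2\|d\|^2.$$

Taking $C_\nu\ge10$ extends this to $\|d\|\ge1$, since $g\ge-1$, $g(x_k)\le2$ and $\|\xi_k\|\le2$.

Now $L\sim b^2/a_0\le2b^2(\rho+\beta)$, so $L+C_\nu<\rho+\beta$ for small $b$ and large $\rho_0$. By (6), $x_k$ is the unique global minimizer of $\Phi_{k-1}$. The $y$-subproblem is strongly convex.

*Step 5: the residual and the assumption.* By (9) and $u_0\ne0$, near $x_k$ the function $g$ is a smooth function plus $\chi(s)$. Every element of $\partial g(x_k)$ therefore has $u$-component $-Z_T\zeta^ku_0$. By (7) and (8),

$$R(x_k,y_k)\ge\tfrac12a|Z_T|\ge\tfrac b{10},\qquad b^2\ge\eta\,(2(\rho+\beta))^{-\nu}.$$

Take $\mathcal S_x$ to be the ball of radius $\frac14$ and $\mathcal S_y=\mathcal S_x\cap\mathcal Y$. Items 1–3 of Assumption 1 are immediate. For item 4, note that

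$$|v-su|+\tfrac12\|x\|^2=\max_{|e|=1}\Big\{\operatorname{Re}\big(\bar e(v-su)\big)+\tfrac12\|x\|^2\Big\}$$

is a maximum of convex quadratics. So for $\nu>0$, $\varphi$ is a convex function plus a function with a locally $\nu$-Hölder gradient. For $\nu=0$, item 4 follows from local Lipschitz continuity. ∎

Lemma 2 and Theorem 1 allow $\beta=\theta=0$, so they also apply to the classical ADMM.

### 4.3 First-order convergence rate

Throughout this subsection we consider a run of Algorithm 1 on the general problem (1) that satisfies Assumption 1. We suppose that, for some $\Gamma\ge1$,

$$\rho\ge1,\qquad\alpha\le\Gamma,\qquad\rho/\Gamma\le\beta\le\Gamma\rho,\qquad\theta\le\Gamma\rho,\qquad\theta I+\rho G^TG\succeq(\rho/\Gamma)I.\tag{11}$$

The last condition holds for every $G$ if $\theta=\rho$, and for every $\theta$ if $G=-I$. The letter $C$ denotes constants that depend only on $M$ and $\Gamma$. Fix $K\ge2$ and put

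$$F_k=F(x_k),\qquad\hat\lambda_k=\lambda_k-\rho G\Delta y_k,\qquad r_k=\rho\|\Delta x_k\|+\rho\|\Delta y_k\|+\|\Delta\lambda_k\|,\qquad S=\sum_{k=2}^Kr_k^2.$$

The dual update gives $\hat\lambda_k=\lambda_{k-1}+\rho(F_k+Gy_{k-1})$ and

$$\Delta\lambda_k-\Delta\lambda_{k-1}=\rho\Delta F_k+\rho G\Delta y_k\qquad(k\ge2).\tag{12}$$

**Lemma 3** [One-step estimates]. *For $k\ge2$ we have $r_k\le C$, $\|\hat\lambda_k\|\le C$ and $R(x_k,y_k)\le Cr_k$. Moreover, there are $\xi_k\in\partial g(x_k)$ and $w_k\in N_{\mathcal Y}(y_k)$, with $\|w_k\|\le C$, such that*

$$\begin{aligned}\xi_k+\nabla f(x_k)+\nabla F(x_k)^T\hat\lambda_k+\beta\Delta x_k&=e_k,\\ w_k+\nabla h(y_k)+G^T\lambda_k+\theta\Delta y_k&=e_k',\end{aligned}\qquad\|e_k\|+\|e'_k\|\le\frac{Cr_k}\rho.\tag{13}$$

*Proof.* The descent in Step 1 and the minimality in Step 2 imply

$$g(x_k)-g(x_{k-1})+\langle\nabla_x\psi_\rho(z_{k-1}),\Delta x_k\rangle+\tfrac\beta2\|\Delta x_k\|^2\le0,\tag{14}$$

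$$\langle\nabla h(y_{k-1})+G^T\hat\lambda_k,\Delta y_k\rangle+\tfrac\rho2\|G\Delta y_k\|^2+\tfrac\theta2\|\Delta y_k\|^2\le0.\tag{15}$$

The gradient in (14) equals $\nabla f(x_{k-1})+\nabla F(x_{k-1})^T(\lambda_{k-1}+\Delta\lambda_{k-1})$ and is bounded by $C$. Since $g$ is Lipschitz, $\rho\|\Delta x_k\|\le C$. Then (12) gives $\|\hat\lambda_k\|\le C$, and (15) with (11) gives $\rho\|\Delta y_k\|\le C$. Thus $r_k\le C$.

Take $\sigma_k\in\partial\Phi_{k-1}(x_k)$ with $\|\sigma_k\|\le\alpha\|\Delta x_k\|$. The first equation in (13) holds with

$$\begin{aligned}e_k={}&\sigma_k+\nabla f(x_k)-\nabla f(x_{k-1})+(\nabla F(x_k)-\nabla F(x_{k-1}))^T\hat\lambda_k\\&+\rho\nabla F(x_{k-1})^T\big(F_k-l_F(x_k;x_{k-1})\big).\end{aligned}$$

Hence $\|e_k\|\le C\|\Delta x_k\|+C\rho\|\Delta x_k\|^2\le C\|\Delta x_k\|$. The second equation is the optimality condition of Step 2, with $e_k'=\nabla h(y_k)-\nabla h(y_{k-1})$, and it gives $\|w_k\|\le C$.

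Finally, take $\lambda=\lambda_k$ in Definition 1. By (13) and $F_k+Gy_k=\Delta\lambda_k/\rho$, we get $R(x_k,y_k)\le Cr_k$. ∎

The next lemma bounds the primal steps by the dual steps. Its first inequality is that of [1, Lemmas 3 and 4], combined with the dual update.

**Lemma 4** [Descent up to the dual steps]. *We have $S\le C\big(\rho+\sum_{k=1}^K\|\Delta\lambda_k\|^2\big)$.*

*Proof.* From (2), (14), (15) and Step 3,

$$\mathcal L_\rho(z_k)-\mathcal L_\rho(z_{k-1})\le-\tfrac\beta4\|\Delta x_k\|^2-\tfrac\theta4\|\Delta y_k\|^2+\tfrac1\rho\|\Delta\lambda_k\|^2.$$

For $k\ge1$ we have $\|F_k+Gy_k\|\le2M/\rho$, so $|\mathcal L_\rho(z_k)|\le C$. Summation gives the asserted bound for $\sum_{k=2}^K(\rho\beta\|\Delta x_k\|^2+\rho\theta\|\Delta y_k\|^2)$. By (12), the same bound holds for $\sum_{k=2}^K\rho^2\|G\Delta y_k\|^2$. Now apply (11). ∎

It remains to bound the dual steps. For convex problems, He and Yuan [13] compare the optimality conditions at consecutive iterations, and Lin et al. [9] exploit bounded multipliers through summation by parts. We compare the run with each of its time shifts, up to length of order $\rho^{\nu/2}$. This shows that $\Delta\lambda_k$ varies slowly on average, and a bounded sequence with slowly varying increments must have small increments.

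**Lemma 5** [Comparison with a shifted run]. *For $1\le j\le K-2$,*

$$\sum_{k=1}^{K-j-1}\|\Delta\lambda_{k+j}-\Delta\lambda_k\|^2\le C\big(j^2+\rho^{-\nu}(K+j^2S)\big).$$

*Proof.* Write $\tilde x_k=x_{k+j}-x_k$, and define $\tilde y_k,\tilde\lambda_k,\tilde F_k$ in the same way. Let $d_k=\|\tilde x_k\|+\|\tilde y_k\|$ and $2\le k\le K-j$.

Subtract (13) at $k$ from (13) at $k+j$, pair the two equations with $\tilde x_k$ and $\tilde y_k$, and add. Both $\nabla F(x_k)\tilde x_k$ and $\nabla F(x_{k+j})\tilde x_k$ differ from $\tilde F_k$ by at most $\frac M2d_k^2$. Using Lemma 3 and items 2–4 of Assumption 1, we obtain

$$\beta\langle\Delta\tilde x_k,\tilde x_k\rangle+\theta\langle\Delta\tilde y_k,\tilde y_k\rangle+\langle\tilde\lambda_k-\rho G\Delta\tilde y_k,\tilde F_k\rangle+\langle\tilde\lambda_k,G\tilde y_k\rangle\le C\big(d_k^{1+\nu}+d_k^2+d_k/\rho\big).\tag{16}$$

Since $\tilde F_k=\Delta\tilde\lambda_k/\rho-G\tilde y_k$, the last two terms on the left add up to

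$$\tfrac1\rho\langle\Delta\tilde\lambda_k,\tilde\lambda_k\rangle+\rho\langle G\Delta\tilde y_k,G\tilde y_k\rangle-\langle G\Delta\tilde y_k,\Delta\tilde\lambda_k\rangle.$$

Define

$$\begin{aligned}V_k&=\rho\beta\|\tilde x_k\|^2+\rho\theta\|\tilde y_k\|^2+\rho^2\|G\tilde y_k\|^2+\|\tilde\lambda_k\|^2,\\ D_k&=\rho\beta\|\Delta\tilde x_k\|^2+\|\Delta\tilde\lambda_k-\rho G\Delta\tilde y_k\|^2.\end{aligned}$$

Multiply (16) by $2\rho$ and use the identity $2\langle\Delta a_k,a_k\rangle=\|a_k\|^2-\|a_{k-1}\|^2+\|\Delta a_k\|^2$. Since $\rho\ge1$, this gives

$$V_k-V_{k-1}+D_k\le C\rho^{-\nu}(1+\rho^2d_k^2).\tag{17}$$

Next, write $\Delta F_{k+j}$ and $\Delta F_k$ as integrals of $\nabla F$ along the corresponding segments. Subtracting the integrals yields

$$\|\Delta\tilde F_k\|\le M\|\Delta\tilde x_k\|+M\big(\|\tilde x_k\|+\|\Delta\tilde x_k\|\big)\|\Delta x_k\|.$$

Therefore $\rho\|\Delta\tilde F_k\|\le C(\rho\|\Delta\tilde x_k\|+d_k)$. By (12),

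$$\Delta\tilde\lambda_{k-1}=(\Delta\tilde\lambda_k-\rho G\Delta\tilde y_k)-\rho\Delta\tilde F_k.$$

Using $\beta\ge\rho/\Gamma$, we conclude that

$$\|\Delta\tilde\lambda_{k-1}\|^2\le C(D_k+d_k^2)\le C(D_k+\rho^{-\nu}\rho^2d_k^2).\tag{18}$$

Lemma 3 gives $V_1\le Cj^2$. Also $\rho d_k\le\sum_{i=k+1}^{k+j}r_i$, so the Cauchy–Schwarz inequality gives $\sum_{k=2}^{K-j}\rho^2d_k^2\le j^2S$. Summing (17) and (18) over $2\le k\le K-j$ proves the lemma. ∎

**Theorem 2** [Residual bound]. *Every run that satisfies Assumption 1 and (11) obeys, for all $K\ge2$,*

$$\frac1{K-1}\sum_{k=2}^KR(x_k,y_k)^2\le C\min\Big\{1,\ \rho^{-\nu}+\frac\rho K\Big\},$$

*where $C$ depends only on $M$ and $\Gamma$.*

*Proof.* For every integer $T\ge1$,

$$\Delta\lambda_k=\frac{\lambda_{k+T}-\lambda_k}T-\frac1T\sum_{j=1}^T(\Delta\lambda_{k+j}-\Delta\lambda_k).$$

Hence

$$\|\Delta\lambda_k\|^2\le\frac{8M^2}{T^2}+\frac2T\sum_{j=1}^T\|\Delta\lambda_{k+j}-\Delta\lambda_k\|^2.$$

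Sum this over $1\le k\le K-T-1$ and apply Lemma 5. At most $T+1$ indices $k\le K$ remain, and each contributes at most $4M^2$. By Lemma 4, there is $C_0\ge1$, depending only on $M$ and $\Gamma$, such that

$$S\le C_0\big(\rho+K/T^2+T^2+\rho^{-\nu}K+\rho^{-\nu}T^2S\big).$$

If $\rho^\nu\ge2C_0$, take $T=\lfloor(\rho^\nu/(2C_0))^{1/2}\rfloor$. The term containing $S$ on the right is then at most $S/2$, and $\rho^\nu/(8C_0)\le T^2\le\rho$. It follows that $S\le C(\rho+\rho^{-\nu}K)$.

If $\rho^\nu<2C_0$, the same bound follows from $r_k\le C$. Finally, Lemma 3 gives $R(x_k,y_k)\le Cr_k\le C$, which completes the proof. ∎

### 4.4 Selection of the penalty parameter $\rho$

Fix $\nu\in[0,1]$, $M\ge M_\nu$ and $\alpha\ge0$. Define the worst-case residual

$$E_K(\rho,\beta,\theta)=\sup\ \min_{0\le k\le K}R(x_k,y_k),$$

where the supremum is over all problems (1) and all runs that satisfy Assumption 1 with $(M,\nu)$. Let $K(\epsilon)$ be the least $K\ge2$ such that $E_K(\rho,\beta,\theta)\le\epsilon$ for some $\rho\ge1$, $\beta\ge2\rho$ and $0<\theta\le\rho$. These parameters may depend on $\epsilon$.

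**Theorem 3** [Exact order of the complexity].

1. *Fix $\Gamma\ge\max\{2,\alpha\}$. Uniformly over $\rho\ge1$, $2\rho\le\beta\le\Gamma\rho$, $\rho/\Gamma\le\theta\le\rho$ and $K\ge2$,*
$$E_K(\rho,\beta,\theta)^2=\Theta\big(\min\{1,\rho^{-\nu}+\rho/K\}\big).$$
2. *If $\nu>0$, then $K(\epsilon)=\Theta(\epsilon^{-2-2/\nu})$ as $\epsilon\to0$. This order is attained by (3) with $\rho=\Theta(\epsilon^{-2/\nu})$.*
3. *If $\nu=0$, then $K(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

*Proof.* For all $\rho\ge1$, $\beta\ge2\rho$ and $0<\theta\le\rho$, Theorem 1 and Lemma 2 give

$$E_K^2\ge c(\rho+\beta)^{-\nu},\qquad E_K^2\ge\tfrac1{32}\min\{1,(\rho+\beta)/K\}.\tag{19}$$

Together with Theorem 2, this proves item 1. The first inequality also proves item 3.

Let $\nu>0$ and $E_K\le\epsilon$ with $\epsilon^2<1/32$. Then (19) gives $\rho+\beta\ge(c/\epsilon^2)^{1/\nu}$ and $K\ge(\rho+\beta)/(32\epsilon^2)$. This is the lower bound in item 2.

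Conversely, the choice (3) satisfies (11) with $\Gamma=\max\{10M^2,\alpha\}$. With $C$ from Theorem 2, take $\rho=(2C/\epsilon^2)^{1/\nu}$ and $K=\lceil2C\rho/\epsilon^2\rceil$. Then $E_K\le\epsilon$ for small $\epsilon$. ∎

**Remark 3** [The multiplier update causes the loss]. Both hard instances have the form (4), with $g$ bounded below and $\|(I-P)\xi\|\le1$ for every subgradient $\xi$. On such a problem, run exact Steps 1 and 2 with $\lambda_k\equiv0$, $\rho\ge1$, $\beta=2\rho$ and $\theta\le\rho$. Start from $x_0=y_0\in\mathcal Y$ with $g(x_0)-\inf g\le M$. The standard penalty argument then applies.

Each iteration decreases $g(x)+\frac\rho2\|x-y\|^2$ by at least $\frac\rho2(\|\Delta x_k\|^2+\|\Delta y_k\|^2)$. So some $k\le K$ has $\rho(\|\Delta x_k\|+\|\Delta y_k\|)=\mathcal O(\sqrt{\rho/K})$. For $\lambda=\rho(x_k-y_k)$, the optimality conditions are

$$-\lambda-\rho\Delta y_k-\beta\Delta x_k\in\partial g(x_k),\qquad P\lambda=\theta\Delta y_k.$$

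They imply $\|\lambda\|\le1+\mathcal O(\sqrt{\rho/K})$, and hence $R(x_k,y_k)^2=\mathcal O(\rho^{-2}+\rho/K)$. With $\rho=\Theta(1/\epsilon)$, this gives $\mathcal O(\epsilon^{-3})$ iterations for every $\nu$, including $\nu=0$.

## 5 Conclusions

When the second block is constrained, bounded multipliers do not give iL-ADMM an $\mathcal O(\epsilon^{-2})$ guarantee. Under Assumption 1 and the best constant tuning in the range of Section 4.4, the complexity is $\Theta(\epsilon^{-2-2/\nu})$. This is $\Theta(\epsilon^{-4})$ in the weakly convex case, and there is no finite bound for general Lipschitz $g$.

Our lower bounds concern the iterates themselves, from starting points that depend on the parameters. They do not exclude better rates for varying penalties or for post-processed outputs. We leave open whether the residual in Theorem 1 persists from an open set of starting points.
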